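# SELF-TUNING OF TWO-ACTION AUTOMATA ERGODIC IN THE MEAN: THREE REGIMES FOR THE VARIANCE UNDER SLOW LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A symmetric two-action automaton that is Ergodic in the Mean (EM) is specified by a learning rate $\varepsilon$ and a free function $w$ of the action probability. The function $w$ does not affect the mean. Its best choice for the variance depends on the sum of the penalty probabilities, which the limiting mean does not reveal. We ask whether one function can nevertheless be nearly best in all environments.

Let the penalty probabilities range over $[u,1-u]$, with $0<u<1/2$ fixed, and let $w$ have Lipschitz constant at most $L$. We find the best worst-case efficiency, relative to a designer who knows the environment, as $\varepsilon\to0$. It is $4u(1-u)$ when $L\ll\sqrt\varepsilon$. When $\sqrt\varepsilon\ll L\ll1$ it rises to $(1-u)/(2-4u)$ for $u<1/4$, and is unchanged for larger $u$. When $L\to\infty$ it is 1. Thus a slowly learning EM automaton whose only memory is its action probability can dispense with knowledge of the environment at an arbitrarily small relative cost in variance.

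**Index Terms:** Learning Automata, Ergodicity of the Mean, Nonlinear Schemes, Minimax Variance, Homogenization.

## I. INTRODUCTION

A variable structure learning automaton keeps a probability for each action and revises it after every reward or penalty [3,4]. If the scheme has no absorbing states, these probabilities fluctuate for ever. The designer is then concerned with their limiting mean, the speed with which it is approached, and their variance.

Thathachar and Oommen [1] separated the variance from the other two. They called a scheme Ergodic in the Mean (EM) if its mean action probability evolves as the state probability of an ergodic Markov chain. They showed that a symmetric two-action scheme whose mean follows a two-state chain is given by a constant $d=1-\varepsilon$ and a function $w$. The constant fixes the speed. The limiting mean is always $c_2/(c_1+c_2)$, where $c_1,c_2$ are the penalty probabilities. The function $w$ is left free to reduce the variance.

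Their prescriptions for $w$ require information about $c_1+c_2$, as they point out. This requirement looks unavoidable. The only argument of $w$ is the action probability, and under slow learning this stays near a value determined by the ratio $c_1/c_2$. We ask whether the requirement is real, and measure its cost as follows.

**Definition I:** The *efficiency* of a stationary distribution of an EM scheme is $V^*$ divided by its variance, where $V^*$ is the lower bound of Theorem I. The *slope* of the scheme is the Lipschitz constant of $w$. For $0<u<1/2$ put $K_u=[u,1-u]^2$ and
$$\mathcal E(\varepsilon,L,u)=\sup_w\ \inf\ (\text{efficiency}).$$
The supremum is over EM schemes of rate $\varepsilon$ and slope at most $L$. The infimum is over all $(c_1,c_2)\in K_u$ and all stationary distributions.

**Remark:** A designer who knows the environment can attain $V^*$, at least as $\varepsilon\to0$. In Definition I, $w$ may depend on $\varepsilon$, $L$ and $u$, but not on the environment.

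For fixed $u$ and $L=L(\varepsilon)$ we prove the following limits as $\varepsilon\to0$.

| Slope | Limit of $\mathcal E(\varepsilon,L,u)$ | Value for $u=0.01$ |
|---|---|---|
| $L/\sqrt\varepsilon\to0$ | $4u(1-u)$ | 0.040 |
| $L/\sqrt\varepsilon\to\infty$ and $L\to0$ | $\frac{1-u}{2-4u}$ if $u\le\frac14$, otherwise $4u(1-u)$ | 0.505 |
| $L\to\infty$ | $1$ | 1 |

Each limit is approached by schemes of a reward-penalty nature. In the first regime the symmetric Linear Reward-Penalty ($L_{RP}$) scheme is already best. In the second, $w$ alternates between two rules on narrow stripes, and the action probability lingers on the stripes that suit the environment. In the third, the exact position of the action probability records the recent responses, and the scheme reads an estimate of $c_1+c_2$ from it.

Later work extended the EM conditions to several actions [2] and computed the variance of further ergodic schemes [5]. The function $w$ plays the role of a reinforcement baseline, and baselines of least variance have been studied in [6,7,8]. Theorem I is a computation of that familiar kind. In that literature the baseline is obtained from the environment or estimated in a separate register. To our knowledge, the problem of Definition I has not been considered.

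Two of our ideas have precedents elsewhere. The harmonic mean in Section III is the classical homogenized coefficient of a one-dimensional diffusion [9], and the tendency of a system to settle where its noise is weak is known in physics [10]. The recording of history in small perturbations of a continuous variable has been used in repeated games [11]. The difficulty here is that one number $w(p)$, continuous in $p$, must write the record into four successor states at once.

We first fix the notation. Section II gives the variance identity and treats the first regime. Sections III and IV treat the second and the third.

### I.1 Fundamentals

At time $n$ the automaton chooses $a_1$ with probability $p=p(n)$ and $a_2$ with probability $q=1-p$. If it chooses $a_i$, the response is $b=1$ (a penalty) with probability $c_i\in(0,1)$, and $b=0$ otherwise. We write
$$s=c_1+c_2,\qquad \pi=c_2/s,\qquad \lambda(p)=1/\max(p,q).$$
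Since $s\max(\pi,1-\pi)=\max(c_1,c_2)$, we always have
$$s<\lambda(\pi). \tag{1}$$
On $K_u$ we have $u\le\pi\le1-u$ and $|1-s|\le1-2u$.

### I.2 The EM Schemes

Let $0<\varepsilon\le1/2$ and $d=1-\varepsilon$. The schemes of [1, Theorem I] replace $p$ by
$$p'=\begin{cases}1-wq & a_1\text{ rewarded},\\ d-wq & a_1\text{ penalized},\\ wp & a_2\text{ rewarded},\\ 1-d+wp & a_2\text{ penalized}.\end{cases}$$
Here $w(p)=w(1-p)$, and $0\le w\le d\lambda$ so that $p'\in[0,1]$. We take $w$ to be continuous.

Write $w=1-\varepsilon\ell$. In the four cases the increment $\Delta=p'-p$ is
$$\varepsilon\ell q,\qquad \varepsilon(\ell q-1),\qquad -\varepsilon\ell p,\qquad \varepsilon(1-\ell p). \tag{2}$$
The $L_{RP}$ scheme is $\ell\equiv1$. A continuous symmetric $\ell$ defines an EM scheme of a reward-penalty nature, with $|\Delta|\le\varepsilon$, whenever
$$0\le\ell\le\lambda,\qquad\text{and}\qquad \ell=1\ \text{ where }\min(p,q)<\varepsilon. \tag{3}$$
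To meet the second condition we shall use a fixed symmetric Lipschitz function $\zeta:[0,1]\to[0,1]$. It equals 1 on $[u/2,1-u/2]$ and vanishes outside $[u/4,1-u/4]$.

Since $w$ is continuous, stationary distributions exist, and every limit point of the time-averaged distributions of $p(n)$ is stationary. We do not assume uniqueness. Our bounds, in both directions, apply whichever stationary distributions are chosen.

## II. THE VARIANCE IDENTITY AND SCHEMES OF SMALL SLOPE

**Theorem I**

Every stationary distribution of an EM scheme has mean $\pi$ and satisfies
$$\frac{\operatorname{Var}p}{V^*}=1+\frac{E[pq(\ell(p)-s)^2]}{\pi(1-\pi)s(2-s)},\qquad V^*=\frac{\varepsilon\pi(1-\pi)(2-s)}{2-\varepsilon s}. \tag{4}$$

**Proof:** By (2),
$$E[\Delta\mid p]=\varepsilon s(\pi-p), \tag{5}$$
which gives the mean. The expected increments under the two actions differ by $\varepsilon(\ell-s)$. Conditioning on the action therefore gives
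$$\operatorname{Var}(\Delta\mid p)=\varepsilon^2\left[pc_1(1-c_1)+qc_2(1-c_2)+pq(\ell-s)^2\right]. \tag{6}$$
The first two terms in the bracket are linear in $p$, and their total expectation is $\pi(1-\pi)s(2-s)$. By stationarity,
$$\operatorname{Var}p=(1-\varepsilon s)^2\operatorname{Var}p+E\operatorname{Var}(\Delta\mid p),$$
and (4) follows. ∎

**Remarks:**

(1) If $s\ge1$, the linear scheme $w\equiv1-\varepsilon s$ attains $V^*$, and so is best among all EM schemes. For constant $w$, (4) agrees with the variance formula of [1, Theorem IV]. The minimizer $1-\varepsilon s$ differs from the value printed in Corollary II.1 of that report.

(2) If $s<1$, take $s\le\ell\le1$ satisfying (3), with $\ell=s$ where $\min(p,q)\ge2\varepsilon$. The efficiency is then $1-O(\varepsilon)$.

(3) Under (3), $\operatorname{Var}p=O(\varepsilon)$ uniformly on $K_u$.

**Theorem II**

Fix $0<u<1/2$. If $\varepsilon\to0$ and $L/\sqrt\varepsilon\to0$, then $\mathcal E(\varepsilon,L,u)\to4u(1-u)$.

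**Proof:** Since $E[pq]\le\pi(1-\pi)$, (4) shows that $\ell\equiv1$ has efficiency at least $s(2-s)\ge4u(1-u)$.

Conversely, suppose that a sequence of schemes has efficiency at least $e_0>0$ in the environments $(u,u)$ and $(1-u,1-u)$. In both, $\pi=1/2$ and $\operatorname{Var}p=O(\varepsilon)$. The Lipschitz constant of $\ell$ is at most $L/\varepsilon$, so
$$E\big(\ell(p)-\ell(1/2)\big)^2=O(L^2/\varepsilon)\to0.$$
Along a subsequence, $|\ell(1/2)-s|\ge1-2u$ in one fixed environment of the two. There $\liminf E[pq(\ell-s)^2]\ge(1-2u)^2/4$. Now (4) gives
$$\frac1{e_0}\ge1+\frac{(1-2u)^2}{4u(1-u)}=\frac1{4u(1-u)}.\qquad ∎$$

This regime contains all linear schemes. It also contains the schemes $w=d+\beta pq$ with $\beta=O(\varepsilon)$ proposed in [1, Section III.1].

## III. SCHEMES OF INTERMEDIATE SLOPE

Put
$$g_s(\ell)=(\ell-s)^2+s(2-s),\qquad f_s(\ell)=\frac{s(2-s)}{g_s(\ell)}.$$
A direct calculation from (2) gives
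$$E[(\Delta/\varepsilon)^2\mid p]=pq\,g_s(\ell)+s(p-q)(p-\pi). \tag{7}$$

### III.1 The Limiting Distribution

The following lemma needs neither periodicity nor boundedness of $\ell$.

**Lemma I**

Consider a sequence of EM schemes with $\varepsilon\to0$ and slopes $L\to0$. Let their environments, with parameters $s_\varepsilon,\pi_\varepsilon$, converge in $(0,1)^2$ to one with parameters $s,\pi$. Choose stationary distributions with variance $O(\varepsilon)$. Fix $\alpha\in\mathbb R$ and put
$$z_\varepsilon=\pi_\varepsilon-\alpha\sqrt\varepsilon,\qquad y=\frac{p-z_\varepsilon}{\sqrt\varepsilon},\qquad k=\frac{2s}{\pi(1-\pi)},$$
$$m_\varepsilon(y)=1\big/g_{s_\varepsilon}\big(\ell(z_\varepsilon+y\sqrt\varepsilon)\big).$$
Suppose that $k\int_0^y m_\varepsilon\to M(y)$ for every $y$. Then every limit distribution $\nu$ of $y$ has mean $\alpha$ and is of the form
$$\nu(dy)=C\exp\Big(\alpha M(y)-\int_0^y t\,dM(t)\Big)\,dM(y). \tag{8}$$

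**Proof:** The $m_\varepsilon$ are positive and uniformly bounded. Hence $M$ is nondecreasing and Lipschitz, and the convergence to it is locally uniform. The second moments of $y$ are bounded, so $\nu$ has mean $\alpha$.

Let $\psi$ be continuously differentiable with compact support. Define $F$ by $F''=\psi m_\varepsilon$ and $F(0)=F'(0)=0$. Then $F'$ converges uniformly to the bounded continuous function $k^{-1}\int_0^y\psi\,dM$. Write $y_t=y+t\Delta/\sqrt\varepsilon$. Stationarity, Taylor's formula and (5) give
$$s_\varepsilon E[(y-\alpha)F'(y)]=E\Big[(\Delta/\varepsilon)^2\int_0^1(1-t)\psi(y_t)m_\varepsilon(y_t)\,dt\Big]. \tag{9}$$

We have $|\Delta|\le\varepsilon(1+|\ell(p)|)$. Between $p$ and $p'$, therefore, $\ell$ changes by at most $L(1+|\ell(p)|)$. Also $g_{s_\varepsilon}(\ell)$ lies between two positive constant multiples of $(1+|\ell|)^2$. It follows that $(\Delta/\varepsilon)^2m_\varepsilon(y)$ is uniformly bounded and that $m_\varepsilon(y_t)=(1+O(L))m_\varepsilon(y)$.

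By (4), $E[pq(\ell-s_\varepsilon)^2]$ is bounded. Since $p\to\pi$ in probability, $\ell(p)$ is tight, and so $\Delta/\sqrt\varepsilon\to0$ in probability. The right side of (9) is thus
$$\tfrac12E[(\Delta/\varepsilon)^2m_\varepsilon(y)\psi(y)]+o(1).$$
By (7) this tends to $\frac12\pi(1-\pi)\int\psi\,d\nu$. Passing to the limit in (9) and using Fubini's theorem,
$$\int\psi\,d\nu=\int(y-\alpha)\Big(\int_0^y\psi\,dM\Big)\nu(dy)=\int\psi H\,dM,$$
where $H(t)=\int_{y>t}(y-\alpha)\,\nu(dy)$.

Hence $\nu=H\,dM$. So $H$ is locally Lipschitz and satisfies $H'=-(y-\alpha)M'H$ almost everywhere. Solving this equation gives (8). ∎

### III.2 The Minimax Efficiency

For $|\sigma|<1$ we have $g_{1-\sigma}(1-r)=1-2\sigma r+r^2$. Averaging $f$ over two opposite environments is therefore the same as averaging it over two opposite values of $\ell$:
$$\Phi(\sigma,r):=\frac{f_{1-\sigma}(1-r)+f_{1+\sigma}(1-r)}2=\frac{f_{1-\sigma}(1-r)+f_{1-\sigma}(1+r)}2.$$
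Explicitly,
$$\Phi(\sigma,r)=\frac{(1-\sigma^2)(1+r^2)}{(1+r^2)^2-4\sigma^2r^2}.$$
Since $4r^2\le(1+r^2)^2$, this is nonincreasing in $|\sigma|$. With $z=1+r^2$ it equals $(1-\sigma^2)/(z+4\sigma^2/z-4\sigma^2)$, which is largest at $z=\max(1,2|\sigma|)$. Thus
$$\max_r\Phi(\sigma,r)=\begin{cases}1-\sigma^2,&|\sigma|\le1/2,\\ (1+|\sigma|)/(4|\sigma|),&|\sigma|\ge1/2.\end{cases} \tag{10}$$

**Theorem III**

Fix $0<u<1/2$. If $\varepsilon\to0$, $L\to0$ and $L/\sqrt\varepsilon\to\infty$, then
$$\mathcal E(\varepsilon,L,u)\to\max_r\Phi(1-2u,r)=\begin{cases}(1-u)/(2-4u),&u\le1/4,\\ 4u(1-u),&u\ge1/4.\end{cases}$$

**Proof:** *The striped scheme.* Let $r=\sqrt{\max(1-4u,0)}$, which is a maximizing value, and put
$$\ell_-=1-r,\qquad \ell_+(p)=\min(1+r,\lambda(p)).$$
Let $R=4\varepsilon/L$ and $P=(R\sqrt\varepsilon)^{1/2}$, so that $R/P\to0$ and $P/\sqrt\varepsilon\to0$. Let $\chi$ be an even continuous function of period $P$ which equals 0 and 1 on intervals of equal length, joined by linear pieces of length $R$. With $\chi$ evaluated at $p-1/2$, set
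$$\ell(p)=1+\zeta(p)\big[(1-\chi)\ell_-+\chi\,\ell_+(p)-1\big].$$
For small $\varepsilon$, condition (3) holds and the slope is at most $2\varepsilon/R+O(\varepsilon)\le L$.

Take any convergent sequence of environments in $K_u$ and any stationary distributions. Lemma I applies with $\alpha=0$ and $M(y)=k\bar my$, where
$$\bar m=\frac12\Big[\frac1{g_s(\ell_-)}+\frac1{g_s(\ell_+(\pi))}\Big].$$
So $y$ is asymptotically normal with variance $1/(k\bar m)$.

In the stationary process, (5) gives $p(n)-\pi_\varepsilon=\sum_{j\ge0}(1-\varepsilon s_\varepsilon)^jD_{n-j}$, with martingale differences $|D_j|\le2\varepsilon$. By Azuma's inequality the tails of $y$ are uniformly sub-Gaussian, so its variance converges too. The efficiency therefore tends to
$$s(2-s)\bar m=\tfrac12\big[f_s(\ell_-)+f_s(\ell_+(\pi))\big].$$
By (1), $\ell_+(\pi)$ is at least as close to $s$ as $1+r$ is. The limit is thus at least $\Phi(1-s,r)\ge\Phi(1-2u,r)$. Compactness of $K_u$ makes this bound uniform.

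*No scheme does better.* Suppose that a sequence of schemes with slopes tending to zero has efficiency at least $e_0>0$ throughout $K_u$. Fix $0<\sigma<1-2u$, and let $s$ be either $1-\sigma$ or $1+\sigma$.

For each $\alpha\in\mathbb R$, the environment with this sum $s$ and with $\pi_\varepsilon=1/2+\alpha\sqrt\varepsilon$ eventually lies in $K_u$. For these environments $z_\varepsilon=1/2$ and $k=8s$, and $m_\varepsilon$ does not depend on $\alpha$. By the Arzelà–Ascoli theorem we may pass to a subsequence along which the limit $M=M_s$ exists for both values of $s$.

For every $\alpha$, Lemma I gives a distribution $\nu_\alpha$ with mean $\alpha$. Its variance is at most
$$v=\lim\frac{V^*}{e_0\varepsilon}=\frac{2-s}{8e_0}.$$
By (8), $\nu_\alpha$ is proportional to $\exp(\alpha M)\nu_0$, so these distributions form an exponential family. We use the Cramér–Rao argument.

Differentiation in $\alpha$ is allowed, because all the $\nu_\alpha$ have second moments and $M$ is Lipschitz. It gives
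$$1=\frac d{d\alpha}E_\alpha y=\operatorname{Cov}_\alpha(y,M),\qquad \frac d{d\alpha}E_\alpha M=\operatorname{Var}_\alpha M\ge\frac1v,$$
the last step by the Cauchy–Schwarz inequality. Moreover $|E_\alpha M-M(\alpha)|\le\operatorname{Lip}(M)\sqrt v$. Consequently
$$\liminf_{\alpha\to\infty}\frac{(2-s)M_s(\alpha)}{8\alpha}\ge e_0. \tag{11}$$
By the definition of $M_s$,
$$\frac{(2-s)M_s(\alpha)}{8\alpha}=\lim_{\varepsilon\to0}\frac1\alpha\int_0^\alpha f_s\big(\ell(1/2+y\sqrt\varepsilon)\big)\,dy.$$
The average of this quantity over $s=1\pm\sigma$ is at most $\max_r\Phi(\sigma,r)$. So (11) gives $e_0\le\max_r\Phi(\sigma,r)$. Letting $\sigma\uparrow1-2u$ in (10) completes the proof. ∎

**Remark:** The limit in Theorem III exceeds $1/2$ for every $u$, whereas that in Theorem II tends to 0 with $u$. Stripes thus reduce an unbounded loss to a factor of two, without estimating anything.

## IV. SCHEMES OF LARGE SLOPE

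**Theorem IV**

For every $0<u<1/2$ and $\gamma>0$ there are $L_0<\infty$ and $\varepsilon_0>0$ with the following property. For each $\varepsilon<\varepsilon_0$, some reward-penalty EM scheme of rate $\varepsilon$ and slope at most $L_0$ has efficiency at least $1-\gamma$, for all environments in $K_u$ and all stationary distributions. In particular, $\mathcal E(\varepsilon,L,u)\to1$ if $\varepsilon\to0$ and $L\to\infty$.

We work with $x=(p-1/2)/\varepsilon$. By (2), the successors of $x$ are
$$x+\ell q,\quad x-\ell p\ \ \text{(reward)},\qquad x+\ell q-1,\quad x-\ell p+1\ \ \text{(penalty)}. \tag{12}$$
Let $G$ be a set of period 2 that is disjoint from $G+1$. If both reward successors lie in $G$, then both penalty successors lie in $G+1$. The next state then reveals both the set $G$ and the response. We first show that a small adjustment of $\ell$ always achieves this.

### IV.1 Steering Both Successors

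A *pattern* is a periodic union of closed intervals, finitely many in each period. Fix $\kappa,\delta\in(0,1/2)$. Call a pattern *thin* if it has period 1 and its measure per period is less than $\kappa\delta/4$. The empty set is thin.

**Lemma II**

For every thin $U$ and every $\beta>0$ there are a pattern $G$ of period 2 and a margin $\rho\in(0,1)$ such that:

(i) the sets $U$, $G$ and $G+1$ are disjoint, their union is thin, and the components of $G$ are shorter than $\beta$;

(ii) for every $x\in\mathbb R$, every $p\in[\kappa,1-\kappa]$ and every interval $J$ of length $\delta$, there is $t\in J$ for which the closed $\rho$-neighbourhoods of $x+tq$ and $x-tp$ lie in $G$.

**Proof:** Choose positive numbers $\eta_0,\eta_1,\dots,\eta_6$ in this order, each sufficiently small in terms of the data and the earlier ones. We require that the closed $\eta_0$-neighbourhood of $U$ be thin, and that $1/\eta_1$ and $1/\eta_5$ lie in $\mathbb Z+\frac12$. Put
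$$A=\eta_1\mathbb Z+\{0,\eta_3,\eta_2\},\qquad \hat A=A\cup(A+1).$$
Since $A+1=A+\eta_1/2$, the set $\hat A$ consists of three-point clusters spaced $\eta_1/2$ apart.

Let $G$ consist of two kinds of closed intervals:

- *Wide* intervals have radius $\eta_4$. Their centres are the points of $A$ at distance at least $\eta_0/2$ from $U$.
- *Narrow* intervals have radius $\eta_6$. Their centres are the points of $\eta_5\mathbb Z$ at distance at least $\eta_0/2$ from $U$ and at least $2\eta_4$ from $\hat A$.

Translation by 1 shifts each of the two lattices by half its spacing and preserves $U$ and $\hat A$. Hence $G$ has period 2, and $U$, $G$, $G+1$ are disjoint. The measure added per unit length is at most $12\eta_4/\eta_1+4\eta_6/\eta_5$, and the components have length at most $2\eta_4$. This gives (i).

For (ii), let $t$ run over the middle half of $J$. Each of the points $x+tq$ and $x-tp$ moves at speed at least $\kappa$ through less than one period of $U$. Each is therefore within $\eta_0$ of $U$ for a set of $t$ of measure less than $\delta/4$. So at some $t_0$ both are farther than $\eta_0$ from $U$. The adjustments below change $t$ by $O(\eta_1/\kappa)$. They keep $t$ in $J$ and keep both points farther than $\eta_0/2$ from $U$.

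Choose $t_1<t_2<t_3$ near $t_0$ at which $x+tq$ occupies the three points of one cluster of $A$. The points $x-t_ip$ decrease with $i$, and their successive gaps are $\eta_3p/q$ and $(\eta_2-\eta_3)p/q$. We claim that one of them is farther than $3\eta_4$ from $\hat A$.

Suppose not. Their spread is at most $\eta_2/\kappa$, so all three are near a single cluster. Their gaps are at least $\kappa\eta_3$, so they are near three different points of it. Since they decrease, the first two are near its upper two points. This forces $\eta_2-\eta_3\le\eta_3/\kappa+6\eta_4$, which is false.

Take the $t_i$ given by the claim, and change it by at most $\eta_5/\kappa$ so that $x-tp\in\eta_5\mathbb Z$. This point is now the centre of a narrow interval, while $x+tq$ is within $\eta_4/2$ of the centre of a wide one. So (ii) holds with $\rho=\eta_6$. ∎

### IV.2 The Scheme

Put $\kappa=u/4$. Fix $\delta\in(0,1/2)$ and positive integers $N<T$, to be chosen at the end.

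**Patterns.** Apply Lemma II repeatedly. At each application let $U$ be the union of all earlier sets $G$ and $G+1$, and let $\beta$ be half the smallest earlier margin (initially $\beta=1$). First construct a pattern $G_*$. Then construct a pattern $G_\omega$ for each binary word $\omega$ of length $T-1$, then for each of length $T-2$, and so on down to the empty word. For words of length $T$ set $G_\omega=G_*$. Let $\rho_\omega$ be the margin of $G_\omega$.

For $|\omega|<T$, label the components of $G_\omega$ by $\omega0$ and those of $G_\omega+1$ by $\omega1$. By the order of construction, a component labelled $\omega$ is shorter than $\rho_\omega/2$.

**Cells.** Choose $h>0$ with $1/h\in\mathbb Z+\frac12$, so that $10h$ is less than every margin and every gap between components of the sets constructed. Enlarge each labelled component to the smallest interval with ends in $h\mathbb Z$ that contains its $h$-neighbourhood. Cut the rest of the line into intervals of length $h$, and label these by the empty word. Call all these intervals *cells*. A cell labelled $\omega$ is shorter than $\rho_\omega$. The sets $G_*$ and $G_*+1$ meet only cells with the empty label.

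Let $S$ be the set of points at distance less than $h/5$ from an end of a cell. The *core* of a cell is its part outside $S$. Each labelled component lies in the core of its cell. Since $1\in h(\mathbb Z+\frac12)$,
$$S\cap(S+1)=\emptyset. \tag{13}$$
Nothing so far depends on $\varepsilon$.

**The function $\ell$.** Let $I$ be a cell with label $\omega$ and midpoint $x_I$. Let $p_I$ be the point of $[\kappa,1-\kappa]$ nearest to $1/2+\varepsilon x_I$. Let $\bar b$ be the average of the last $N$ letters of $\omega$, or 0 if $|\omega|<N$. Put
$$\hat s_I=\min\Big(\lambda(p_I),\ \frac{\bar b}{2p_I(1-p_I)}\Big).$$
Choose an interval $J\subset[0,\lambda(p_I)-\delta]$ of length $\delta$, all of whose points are within $2\delta$ of $\hat s_I$. Let $t_I\in J$ be given by Lemma II(ii) for $G_\omega$, $x_I$ and $p_I$.

Let $\ell^0$ equal $t_I$ on the core of $I$, and interpolate linearly across $S$. Finally set
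$$\ell(p)=1+\zeta(p)\big(\ell^0(|x|)-1\big).$$
Since $\lambda$ is Lipschitz and $t_I\le\lambda(p_I)-\delta$, condition (3) holds for small $\varepsilon$. The slope of $w$ in $p$ equals that of $\ell$ in $x$. For small $\varepsilon$ it is at most $L_0=5/h+1$.

### IV.3 Proof of Theorem IV

Consider any stationary process of this scheme in an environment from $K_u$. We say that the state lies in a core, or in $S$, when $|x|$ does. Let
$$W=\{|x|\ge3,\ \ u/2\le p\le1-u/2\}.$$

*Step 1: transitions from $W$.* By symmetry take $x\ge3$, so that all successors are positive. If $x$ is in the core of $I$, then $\ell=t_I$, and for small $\varepsilon$ we have $p_I=1/2+\varepsilon x_I$. The two reward successors in (12) differ from those computed at $x_I$ by $(1-\varepsilon t_I)(x-x_I)$. This is less than $\rho_\omega$ in absolute value, so both lie in $G_\omega$.

Also, for either action the two responses lead to points at distance 1, and each response has probability at least $u$. Together with (13), this gives the following rules for a state in $W$.

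(a) From a core labelled $\omega$ with $|\omega|<T$, response $b$ leads to a core labelled $\omega b$.

(b) From a core whose label has length $T$, the process moves with probability at least $u$ to a core with the empty label.

(c) From $S$, it moves to a core with probability at least $u$.

*Step 2: the state is rarely outside $W$.* Let $F$ be the even convex function with $F''=1$ on $[-4,4]$ and $F''=0$ elsewhere, so that $|F'|\le4$. Since $|x'-x|\le1$,
$$F(x')-F(x)\ge F'(x)(x'-x)+\tfrac12(x'-x)^2\,\mathbf 1\{|x|<3\}.$$
Taking expectations and using (5) and (6),
$$\tfrac12u(1-u)\Pr(|x|<3)\le4s\,E|p-\pi|=O(\sqrt\varepsilon).$$
Chebyshev's inequality handles the other condition defining $W$. Thus $\theta:=\Pr(W^c)=O(\sqrt\varepsilon)$, uniformly on $K_u$.

*Step 3: the record is rarely interrupted.* Let $\mu_j$ be the probability of the cores whose labels have length $j$. By (a) and (b),
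$$\mu_{j+1}\ge\mu_j-\theta\quad(j<T),\qquad \mu_0\ge u\mu_T-\theta.$$
Hence $\mu_j\ge u\mu_T-T\theta$ for $j<T$. Summing over these $j$ gives $\mu_T\le1/(uT)+T\theta/u$.

By stationarity, the probability of a transition out of $S$ equals that of a transition into $S$. The former is at least $u(\Pr(S)-\theta)$ by (c), and the latter is at most $\mu_T+\theta$ by (a). So $\Pr(S)\le(\mu_T+2\theta)/u$.

Call a state *exceptional* if it lies outside $W$, in $S$, or in a core whose label has length $T$. We have shown that, as $\varepsilon\to0$,
$$\Pr(\text{exceptional})\le\frac2{u^2T}+o(1). \tag{14}$$

*Step 4: the record estimates $s$.* Let $\varepsilon\to0$ along any convergent sequence of environments in $K_u$, with limiting parameters $s,\pi$. The states $p(0),\dots,p(N)$ tend to $\pi$ in probability. So the responses $b(0),\dots,b(N-1)$ converge in distribution to independent Bernoulli variables with mean
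$$\pi c_1+(1-\pi)c_2=2\pi(1-\pi)s.$$

Suppose that none of $p(0),\dots,p(N)$ is exceptional. By (a), the last $N$ letters of the label at time $N$ are exactly these responses. Using (1),
$$|\ell(p(N))-s|\le2\delta+\Big|\frac{\bar b}{2\pi(1-\pi)}-s\Big|+o(1),$$
where the error tends to zero in probability.

We have $2\pi(1-\pi)\ge u$, and the limiting variance of the average response is at most $1/(4N)$. In every case $|\ell-s|\le2$. With (14), we obtain
$$\limsup_{\varepsilon\to0}E(\ell-s)^2\le8\delta^2+\frac1{2Nu^2}+\frac{8(N+1)}{u^2T}.$$
Choose $\delta$ small, then $N$ large, then $T$ large, to make the right side as small as desired. The denominator $\pi(1-\pi)s(2-s)$ in (4) is bounded away from zero on $K_u$. The theorem now follows from (4) and the compactness of $K_u$. ∎

The nonlinear examples in [1] are polynomials in $pq$. Nothing is lost by keeping to that form if the degree is unrestricted.

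**Corollary I**

The value of $\mathcal E(\varepsilon,L,u)$ is unchanged if $w$ is required to be a polynomial in $pq$. The three limits above therefore hold for this class.

**Proof:** Fix $\varepsilon$ and $w$. The Bernstein polynomials of $w$ are nonnegative and converge uniformly to $w$, and their slopes do not exceed that of $w$. They are symmetric, and so are polynomials in $pq$. Multiplying them by suitable constants at most 1 and tending to 1 restores the constraint $w\le d\lambda$.

Along any convergent sequence of environments in $K_u$, every limit of their stationary distributions is stationary for $w$. The lower limit of their worst-case efficiencies is therefore at least the worst-case efficiency of $w$. ∎

## V. CONCLUSIONS

We have determined the cost in variance of not knowing the environment, for slowly learning symmetric two-action EM schemes with penalty probabilities in $[u,1-u]$. The cost depends on the slope allowed to $w$. Well below $\sqrt\varepsilon$, no scheme improves asymptotically on the worst case of the $L_{RP}$ scheme. Between $\sqrt\varepsilon$ and 1, striped schemes are asymptotically minimax and lose less than a factor of two. With a large slope that does not depend on $\varepsilon$, the relative loss is as small as desired.

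We have not determined the limits in the two transition ranges, where $L$ is comparable to $\sqrt\varepsilon$ or to 1. The constant $L_0$ of Theorem IV is very large, and that scheme is offered as a proof of possibility. The least slope needed for a given efficiency remains open.
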